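\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\con}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Proper efficiency, efficiency and transformation in vector optimization:
Linearization theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a nonlinear transformation of the objectives can convert vector
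optimization problems ordered by a cone $K\subseteq\R^p$ into problems ordered by a
cone $L\subseteq\R^q$. Both cones are closed, convex and pointed, and $K$ has interior
points. The transformation is defined on an open set and must work for all problems
with outcomes in that set. It need not be continuous, and $q$ is arbitrary.
We prove that if some transformation preserves proper efficiency, then a linear one
does. We prove the same for efficiency when $L$ is semialgebraic or, more generally,
definable in an o-minimal structure. Without this assumption the statement for
efficiency is false, and we construct a continuous counterexample.
As an application, the order of $K$ can be transformed into the semidefinite order of
$n\times n$ matrices exactly when $K$ is given by a linear matrix inequality of size $n$.
\end{abstract}

\noindent\textbf{Keywords:} Vector optimization; Proper efficiency; Transformation;
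Order embedding; Ordering cone

\section{Introduction}

Let $K\subseteq\R^p$, $p\geq2$, be a closed convex pointed cone with nonempty interior,
and let $f:X\to\R^p$. We are concerned with the problem
\begin{equation}\label{P}
 \min\nolimits_K\ f(x)\quad s.t.\ x\in X.
\end{equation}
Given a nonempty open set $Y\supseteq f(X)$, a map $\phi:Y\to\R^q$ and a closed convex
pointed cone $L\subseteq\R^q$, the transformed problem is
\begin{equation}\label{TP}
 \min\nolimits_L\ \phi(f(x))\quad s.t.\ x\in X.
\end{equation}
If the two problems always have the same solutions, then methods designed for $L$ can
be used for $K$. The classical instance is a polyhedral cone $K=\{y:Ay\in\R^q_+\}$,
for which $\phi(y)=Ay$ turns \eqref{P} into an ordinary problem with $q$ objectives
\cite{SNT}.

For the standard cones, sufficient conditions for a transformation to preserve proper
efficiency were given by Hirschberger \cite{Hir} and by Zarepisheh and Pardalos
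\cite{ZP}. Zamani and Soleimani-damaneh \cite{ZS}, whose paper is our starting point,
admitted nonsmooth maps and a change in the number of objectives. They obtained an
inclusion between the two properly efficient sets for general $q$, and equality for
$q=p$, under conditions on generalized derivatives. Neussel and Stein \cite{NS} showed,
under mild assumptions, that efficiency-preserving changes of coordinates for the
standard cone are componentwise and preserve proper efficiency.

Once nonsmooth maps and additional objectives are allowed, a basic question arises.
\emph{Between which orders does a solution-preserving transformation exist, and can
nonlinear maps achieve a reduction which linear maps cannot?} We give the following
answer, in which nothing is assumed about the regularity of $\phi$.
\begin{enumerate}[(1)]
\item If some $\phi$ preserves proper efficiency for all problems with outcomes in $Y$,
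then $K=\{y:Ay\in L\}$ for a matrix $A$ (Theorem \ref{T1}).
\item If some $\phi$ preserves efficiency for all such problems, and $L$ is definable in
an o-minimal structure, then the same conclusion holds (Theorem \ref{T2}). Polyhedral,
second-order, semidefinite, copositive, power and exponential cones are all definable.
No such assumption is made on $K$.
\item Definability cannot be dropped from (2), even if $\phi$ is continuous and $K$ is a
polyhedral cone in $\R^3$ (Theorem \ref{T3}).
\end{enumerate}
The first two results assert that a linear transformation exists. The given map $\phi$
may be far from linear.

The closest earlier results come from the theory of ordered vector spaces. By the work
of Alexandrov \cite{Al}, Zeeman \cite{Ze} and their successors, order isomorphisms
between upper sets are affine unless the cone has a half-line as a direct factor; see
\cite{LGI} and its references. Mori and \v{S}emrl \cite{MS} and \v{S}emrl \cite{Se}
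described the order embeddings of a domain of Hermitian or real symmetric matrices into
matrices of the same size. These theorems use surjectivity or equality of the
dimensions, and neither is available here. For one pair of orders, Felsner, Fishburn and
Trotter \cite{FFT} found a finite obstruction: some finite subset of $\R^3$ with the
Pareto order embeds in the order of no second-order cone. Linearization by
differentiation is a standard idea for bi-Lipschitz embeddings of Banach spaces
\cite{HM}. We adapt it to prove (1). It does not suffice for (2), where the derivative
may be degenerate almost everywhere, even as a measure.

Section \ref{S2} collects definitions and tools. Proper efficiency is treated in Section
\ref{S3}, and efficiency, with applications, in Section \ref{S4}. The counterexample is
built in Section \ref{S5}, and Section \ref{S6} concludes.

\section{Terminologies and notations}\label{S2}

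Throughout, $K$ and $L$ are as above and $e\in\Int(K)$ is fixed. The symbol $\leqq$
denotes the order of $K$ in $\R^p$ and that of $L$ in $\R^q$. We write $L^*$ for the
dual cone, $\mathbb B$ for the closed unit ball, and $A^{-1}L=\{y:Ay\in L\}$. For
$w\in L$, the smallest face of $L$ containing $w$ is
\[
 F(w)=\{u\in L:\ w-\epsilon u\in L\text{ for some }\epsilon>0\}.
\]
It satisfies $F(w)=L\cap\spn F(w)$, and $0\leqq w\leqq w'$ implies $F(w)\subseteq F(w')$.
Since $w$ lies in the relative interior of $F(w)$, there is an integer $N$ such that
$u\leqq Nw$ for all unit vectors $u\in F(w)$.

\begin{definition}
A point $\bar x\in X$ is \emph{efficient} for \eqref{P} if $f(x)\leqq f(\bar x)$ implies
$f(x)=f(\bar x)$. It is \emph{properly efficient} \cite{Ben} if
$\cl\con(f(X)+K-f(\bar x))\cap(-K)=\{0\}$.
\end{definition}

For $K=\R^p_+$, this is Geoffrion's notion \cite{Geo,Ben}. If a closed cone $T$ meets
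$-K$ only at the origin, then $T+K$ is closed and has the same property. So the summand
$K$ can be omitted, and $\bar x$ is properly efficient if and only if there is
$\delta>0$ with
\begin{equation}\label{prop}
 \dist\big(f(\bar x)-f(x),K\big)\geq\delta\,\|f(\bar x)-f(x)\|,\qquad\forall x\in X.
\end{equation}

\begin{definition}
The map $\phi:Y\to\R^q$ \emph{preserves (proper) efficiency} if \eqref{P} and \eqref{TP}
have the same (properly) efficient solutions for every $X$ and every $f:X\to Y$. It is
an \emph{order embedding} if $y\leqq y'\Leftrightarrow\phi(y)\leqq\phi(y')$ on $Y$. A
matrix $A$ is a \emph{linear reduction} of $K$ to $L$ if $K=A^{-1}L$.
\end{definition}

\begin{remark}\label{R1}
If a convex cone $C$ contains $K$ and $C\neq K$, then $\Int(C)$ meets both
$\bd(K)\setminus\{0\}$ and $\R^p\setminus K$. To see this, join a point
$v\in C\setminus K$ to a point of $\Int(K)$ which is not parallel to $v$.
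\end{remark}

\begin{lemma}\label{L0}
Order embeddings preserve efficiency, and linear reductions also preserve proper
efficiency. Conversely, if $\phi$ preserves efficiency or proper efficiency for all
problems with two outcomes, then it is an order embedding.
\end{lemma}
\begin{proof}
The first claim is immediate. A linear reduction $A$ is injective, because $K$ is
pointed. Condition \eqref{prop} fails exactly when the normalized nonzero differences
$f(\bar x)-f(x)$ have a sequence converging to some $d\in K$, and $d\in K$ is equivalent
to $Ad\in L$. This gives the second claim.

For two outcomes the two solution concepts agree. So the last hypothesis says that
$y'-y\in K\setminus\{0\}$ if and only if $\phi(y')-\phi(y)\in L\setminus\{0\}$, and only
injectivity remains to be shown. If $\phi(y)=\phi(y')$, then
$\phi(y')-\phi(y-te)\in L\setminus\{0\}$ for small $t>0$. Hence $y-te\leqq y'$, and so
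$y\leqq y'$. By symmetry, $y=y'$.
\end{proof}

We use the slicing theorem for functions of bounded variation
\cite[Section 3.11]{AFP}. Let $\theta\in BV_{\rm loc}(Y;\R^q)$ be a Borel map. Write its
distributional derivative as $D\theta=P\mu$, where $\mu=|D\theta|$ and $P$ is a Borel
field of $q\times p$ matrices of norm one. Fix $v\neq0$. On almost every line parallel
to $v$, the slice $\gamma(t)=\theta(z+tv)$ has locally bounded variation. We write
$d\gamma=\omega\,|d\gamma|$ with $\|\omega\|=1$. The theorem states that $Pv\,\mu$ and
$\|Pv\|\mu$ are the integrals of $d\gamma$ and $|d\gamma|$ over these lines.
Consequently:
\begin{enumerate}
\item[(S1)] on almost every line, $\omega(t)$ equals $Pv/\|Pv\|$, evaluated at $z+tv$,
for $|d\gamma|$-almost all $t$;
\item[(S2)] a Borel set is $\|Pv\|\mu$-null if and only if its trace on almost every line
is $|d\gamma|$-null.
\end{enumerate}

A set is called \emph{definable} if it is definable, with parameters, in a fixed
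o-minimal expansion of the real field \cite{vdD}. Semialgebraic sets are the basic
example, and the exponential function may be added \cite{Wi}. We need two facts.
\begin{enumerate}
\item[(D1)] Sets described by first-order formulas in definable sets are definable. Each
definable set is a finite Boolean combination of closed sets \cite[Chapter 3]{vdD}.
\item[(D2)] A Hausdorff limit of members of a definable family of nonempty compact
subsets of $\mathbb B$ is definable \cite{MaS,LS}.
\end{enumerate}

\begin{lemma}\label{L1}
Let $\phi$ be an order embedding on an open ball $Y$.
\begin{enumerate}[(i)]
\item The limits $\theta(y)=\lim_{t\downarrow0}\phi(y+te)$ and
$\theta^-(y)=\lim_{t\downarrow0}\phi(y-te)$ exist. The map $\phi$ is locally bounded,
and its cluster values $w$ at $y$ satisfy $\theta^-(y)\leqq w\leqq\theta(y)$.
\item On each line parallel to $e$, one has $\theta^-=\theta$ outside a countable set.
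At points where $\theta^-=\theta$, the maps $\phi$ and $\theta$ are continuous and equal.
\item $\theta$ is a Borel order embedding, and $\theta(y')\to\theta(y)$ as $y'\to y$ with
$y'\geqq y$.
\item $\theta\in BV_{\rm loc}(Y;\R^q)$, and $P(y)K\subseteq L$ for $\mu$-almost all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\lambda_0$ with $\|w\|\leq\langle\lambda_0,w\rangle$ on $L$. The increments of
$t\mapsto\phi(y+te)$ are bounded by those of the nondecreasing function
$\langle\lambda_0,\phi(y+te)\rangle$. This yields the limits and the countability
assertion. For small $t>0$ and all $y'$ near $y$,
\begin{equation}\label{sand}
 \phi(y-te)\leqq\phi(y')\leqq\theta(y')\leqq\phi(y+te),
\end{equation}
which gives the rest of (i) and (ii). It also shows that $\langle\lambda,\theta\rangle$ is
upper semi-continuous for $\lambda\in L^*$. As $L^*$ spans $\R^q$, the map $\theta$ is
Borel.

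Monotonicity passes from $\phi$ to $\theta$, and with \eqref{sand} it gives the one-sided
continuity. If $\theta(y)\leqq\theta(y')$, then $\phi(y)\leqq\phi(y'+te)$ for small
$t>0$, so $y\leqq y'$. Finally, for $k\in K$ and $\lambda\in L^*$, the distribution
$\partial_k\langle\lambda,\theta\rangle$ is nonnegative and hence a Radon measure. Thus
$\theta\in BV_{\rm loc}$ and $\langle\lambda,Pk\rangle\geq0$ almost everywhere. Taking a
countable dense set of pairs $(k,\lambda)$ proves (iv).
\end{proof}

In Sections \ref{S3} and \ref{S4}, the symbols $\theta,\theta^-,P,\mu$ have this meaning.

\section{Proper efficiency and linearization}\label{S3}

We first show that preservation of proper efficiency forces continuity somewhere.

\begin{lemma}\label{L2}
Let $\phi$ be an order embedding on an open ball $Y$ which preserves proper efficiency
whenever $f(X)$ is a segment. Then for each $y\in Y$ and $v\notin K$ there is a positive
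integer $n$ such that
\begin{equation}\label{ang}
 \dist\big(\phi(y)-\phi(y-sv),L\big)\geq\tfrac1n\|\phi(y)-\phi(y-sv)\|,
 \qquad 0<s<\tfrac1n .
\end{equation}
Furthermore, $\phi$ is continuous on some open ball $U\subseteq Y$.
\end{lemma}
\begin{proof}
The outcome $y$ is properly efficient in a short segment $\{y-sv:0\leq s\leq s_0\}$. So
\eqref{ang} is condition \eqref{prop} for the transformed problem.

Write $e=v_1+v_2$ with $v_1,v_2\notin K$. This is possible: take $e/2\pm u$ with a long
vector $u\notin K\cup(-K)$. By Baire's theorem, there are $n$ and an open ball $U$ such
that the points satisfying \eqref{ang} with this $n$, for both $v_1$ and $v_2$, are dense
in $U$. Passing to the limit, the inequality holds whenever $0<s<1/n$ and $y$, $y-sv_i$
are continuity points of $\phi$ in $U$.

Fix $\bar y\in U$. For each small $s>0$, Lemma \ref{L1}(ii) provides $t\in(0,s)$ such
that $y=\bar y+te$, $y-sv_1$ and $y-se$ are continuity points. Along a sequence
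$s\downarrow0$, their images converge to $\theta(\bar y)$, $w$ and $\theta^-(\bar y)$,
where $\theta^-(\bar y)\leqq w\leqq\theta(\bar y)$. Apply \eqref{ang} to $(y,v_1)$ and to
$(y-sv_1,v_2)$. In both cases the left side tends to zero. Hence
$\theta(\bar y)=w=\theta^-(\bar y)$, and $\phi$ is continuous at $\bar y$.
\end{proof}

\begin{theorem}\label{T1}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item There is a linear reduction of $K$ to $L$.
\item Some map on a nonempty open subset of $\R^p$ preserves proper efficiency.
\item Some map on a nonempty open subset of $\R^p$ preserves proper efficiency whenever
$f(X)$ is a pair of points or a segment.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{L0}, only (iii)$\Rightarrow$(i) needs proof, and the map $\phi$ in (iii) is
an order embedding. Restrict it to a ball and take $U$ from Lemma \ref{L2}. On $U$, the
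map $\phi=\theta$ is continuous and nonconstant, so $\mu(U)>0$.

Let $v\notin K$. Almost every slice $\gamma(t)=\phi(z+tv)$ in $U$ is a continuous,
locally rectifiable curve. Its arc-length parametrization is differentiable almost
everywhere. Therefore
\[
 \lim_{s\downarrow0}\frac{\gamma(t)-\gamma(t-s)}{\|\gamma(t)-\gamma(t-s)\|}=\omega(t)
 \qquad\text{for $|d\gamma|$-almost all }t.
\]
By \eqref{ang}, this limit is not in $L$. Properties (S1) and (S2) now give
\begin{equation}\label{Pv}
 P(y)v\notin L\setminus\{0\}\qquad\text{for $\mu$-almost all }y\in U.
\end{equation}

Thus, for $\mu$-almost all $y\in U$, the matrix $A=P(y)$ is nonzero, maps $K$ into $L$,
and satisfies \eqref{Pv} for all $v$ in a fixed countable dense subset of
$\R^p\setminus K$. Suppose that $A^{-1}L\neq K$. By Remark \ref{R1}, the open set
$\Int(A^{-1}L)\setminus(K\cup\ker A)$ is nonempty. It contains one of the chosen vectors
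$v$, contrary to \eqref{Pv}. So $A$ is a linear reduction.
\end{proof}

The sufficient conditions in \cite{Hir,ZS} are formulated through derivatives. The next
result shows that some differentiability is also necessary.

\begin{corollary}
If $\phi:Y\to\R^q$ preserves proper efficiency, then it is continuous and of class
$W^{1,1}_{\rm loc}$ on a dense open set $Y_0\subseteq Y$. Almost everywhere on $Y_0$, its
weak Jacobian is zero or a linear reduction of $K$ to $L$. The second alternative occurs
on a set of positive Lebesgue measure in every ball of $Y_0$.
\end{corollary}
\begin{proof}
Every ball in $Y$ contains a ball $U$ as in the preceding proof; let $Y_0$ be their
union. There $P$ is a linear reduction $\mu$-almost everywhere, so it has rank $p\geq2$.
By Alberti's theorem \cite{Alb}, $P$ has rank one almost everywhere with respect to the
singular part of $\mu$. Hence this part vanishes, and $\nabla\phi=P\,d\mu/dy$. Finally,
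$\mu$ is positive on each ball, since $\phi$ is injective.
\end{proof}

\section{Efficiency and linearization: Definable cones}\label{S4}

The preceding method cannot work for maps which only preserve efficiency.

\begin{example}
Let $K=L=\R^p_+$ and $\phi(y)=(g(y_1),\dots,g(y_p))$, where $g$ is continuous and
strictly increasing with $g'=0$ almost everywhere. Then $\phi$ is an order embedding.
Its Jacobian vanishes almost everywhere, and $P$ has a single nonzero entry $\mu$-almost
everywhere. A linear reduction appears only when values of $P$ from different points are
added.
\end{example}

In general such a sum is useless, because it may send boundary points of $K$ into the
interior of $L$. We shall find matrices which send each boundary direction into one and
the same face of $L$. Such matrices can be added.

Let $\phi$ be an order embedding. After a translation and a dilation of the variable, we
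may assume that $Y=\Int(3\mathbb B)$. Put $\Omega=\Int(\mathbb B)$. For $y\in\Omega$, a
unit vector $k\in K$ and $0<s\leq1$, define
\[
 \Delta_{k,s}(y)=\theta(y+sk)-\theta(y-sk),\qquad
 F_{k,s}(y)=F(\Delta_{k,s}(y)),\qquad F_k(y)=\bigcap_sF_{k,s}(y).
\]
The faces $F_{k,s}(y)$ are nested, so they equal $F_k(y)$ for all small $s$.

\begin{lemma}\label{L3}
For fixed $k$ and $s$, one has $P(y)k\in F_{k,s}(y)$ for $\mu$-almost all $y\in\Omega$.
\end{lemma}
\begin{proof}
A slice $\gamma(t)=\theta(z+tk)$ is monotone and right-continuous. Thus $d\gamma$ is an
$L$-valued measure, and its values on subsets of $(a,b]$ lie in the closed convex cone
$F(\gamma(b)-\gamma(a))$. So does $\omega(t)$, for $|d\gamma|$-almost all $t\in(a,b]$.
Using rational $a,b$ with $t-s<a<t<b<t+s$, we get $\omega(t)\in F_{k,s}(z+tk)$ almost
everywhere. The set $\{y:P(y)k\notin F_{k,s}(y)\}$ is Borel, and $Pk\neq0$ on it. By (S1)
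and (S2), it is $\mu$-null.
\end{proof}

\begin{lemma}\label{L4}
Let $\Delta=(\Delta_{k_1,s_1},\dots,\Delta_{k_n,s_n})$ and let $Z\subseteq\R^{qn}$ be
definable. Then the truth value of the statement $\Delta(y)\in Z$ is locally constant on
a dense open subset of $\Omega$.
\end{lemma}
\begin{proof}
The conclusion is stable under finite Boolean operations on $Z$. By (D1), we may assume
that $Z$ is closed. Let $U\subseteq\Omega$ be open and nonempty. If $\Delta$ sends one of
its continuity points in $U$ outside $Z$, then it sends a neighborhood of that point
outside $Z$. Otherwise, take any $y\in U$. By Lemma \ref{L1}, there are continuity points
$y+t_me$ of $\Delta$ with $t_m\downarrow0$, and $\Delta(y+t_me)\to\Delta(y)$. Hence
$\Delta(U)\subseteq Z$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{L5}
Let $L$ be definable. Let $\mathcal A$ be a definable convex cone of $q\times p$ matrices
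such that $\mathcal Ae\subseteq L$ and $P(y)\in\mathcal A$ for $\mu$-almost all $y$. Let
$k_1,\dots,k_n\in\bd(K)$ be unit vectors. Then, for each $y$ in a residual subset of
$\Omega$, there is $A\in\mathcal A$ with
\begin{equation}\label{key}
 Ak_i\in F_{k_i}(y),\qquad Ae\notin F_{k_i}(y),\qquad i=1,\dots,n.
\end{equation}
\end{lemma}
\begin{proof}
If a sum of elements of $L$ lies in a face, then so does each summand. It is therefore
enough to obtain, for one fixed $k\in\{k_1,\dots,k_n\}$, a matrix satisfying all the
inclusions in \eqref{key} and $Ae\notin F_k(y)$. The $n$ resulting matrices can then be
added.

For rational $s,r\in(0,1]$ and positive integers $N$, consider the following statements
about a point $y'\in\Omega$:
\begin{enumerate}
\item[$(\mathrm a_s)$] some $A\in\mathcal A$ satisfies $Ak_i\in F_{k_i,s}(y')$ for all $i$
and $Ae\notin F_{k,s}(y')$;
\item[$(\mathrm b_{s,r,N})$] every unit vector $u\in F_{k,s}(y')$ satisfies
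$u\leqq N\Delta_{k,r}(y')$.
\end{enumerate}
By (D1), each has the form treated in Lemma \ref{L4}. So there is a residual set of
points $y$ at which each of these countably many statements has locally constant truth
value. Fix such a point. Choose a rational $s\leq1/2$ with $F_{k_i,2s}(y)=F_{k_i}(y)$ for
all $i$. We must show that $(\mathrm a_s)$ holds at $y$.

Suppose not. Then $(\mathrm a_s)$ fails on a ball $U\subseteq\Omega$ around $y$, and
Lemma \ref{L3} gives
\begin{equation}\label{null}
 P(y')e\in F_{k,s}(y')\qquad\text{for $\mu$-almost all }y'\in U.
\end{equation}
Choose a rational $r\in(0,s]$ with $y\pm rk\in U$. Since $F_{k,2s}(y)=F_{k,r}(y)$,
statement $(\mathrm b_{2s,r,N})$ holds at $y$ for some $N$. Hence it holds on a ball $U'$
around $y$, which we take so small that $U'\pm rk\subseteq U$. By monotonicity,
\begin{equation}\label{incl}
 F_{k,s}(y'\pm rk)\subseteq F_{k,2s}(y'),\qquad y'\in U'.
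\end{equation}

For $z\in U'$, consider the two slices $\gamma_\pm(t)=\theta(z\pm rk+te)$. Their
difference is $\Delta_{k,r}(z+te)$. By (S1), (S2), \eqref{null}, \eqref{incl} and
$(\mathrm b_{2s,r,N})$, we can choose $z$ so that
\[
 \omega_\pm(\tau)\leqq N\big(\gamma_+(\tau)-\gamma_-(\tau)\big)
 \qquad\text{for $|d\gamma_\pm|$-almost all small }\tau>0.
\]
Take $t>0$ so small that this applies on $(0,t]$ and $N|d\gamma_\pm|((0,t])\leq1/2$. Put
$w=\gamma_+(t)-\gamma_-(0)\in L$. For $0<\tau\leq t$, we have
$\gamma_+(\tau)-\gamma_-(\tau)\leqq w$. Integration therefore gives
$\gamma_\pm(t)-\gamma_\pm(0)\leqq w/2$, and so
\[
 \gamma_+(0)-\gamma_-(t)
 =w-\big(\gamma_+(t)-\gamma_+(0)\big)-\big(\gamma_-(t)-\gamma_-(0)\big)\in L.
\]
As $\theta$ is an order embedding, $2rk-te\in K$. Then $k\in\Int(K)$, a contradiction.
\end{proof}

\begin{theorem}\label{T2}
Let $L$ be definable. If some map on a nonempty open subset of $\R^p$ preserves
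efficiency, then there is a linear reduction of $K$ to $L$.
\end{theorem}
\begin{proof}
The map is an order embedding by Lemma \ref{L0}. Let $k_1,k_2,\dots$ be a dense sequence
in the set of unit vectors of $\bd(K)$. Suppose that $Ae\in L$ and that \eqref{key} holds
for an index $i$. Then
\begin{equation}\label{bdry}
 k_i\in A^{-1}L\setminus\Int(A^{-1}L).
\end{equation}
Indeed, $A(k_i-te)\in L$ with $t>0$ would give $Ae\in F(Ak_i)\subseteq F_{k_i}(y)$. We
now apply Lemma \ref{L5} twice.

\emph{Step 1: $K$ is definable.} Take $\mathcal A=\{A:Ae\in L\}$. For each $n$, the lemma
provides a matrix $A_n$ satisfying \eqref{bdry} for $i\leq n$. Along a subsequence, the
sets $A_n^{-1}L\cap\mathbb B$ converge in the Hausdorff metric to $C\cap\mathbb B$, where
$C$ is a closed convex cone. This cone contains $\bd(K)$, and hence $K$. An interior
point of a limit of convex sets is eventually interior to these sets. So no $k_i$ belongs
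to $\Int(C)$, and $C=K$ by Remark \ref{R1}. The sets $A^{-1}L\cap\mathbb B$ form a
definable family, so $K$ is definable by (D2).

\emph{Step 2: Construction of the reduction.} By Step 1, the cone
$\mathcal A=\{A:AK\subseteq L\}$ is definable. By Lemma \ref{L1}(iv), Lemma \ref{L5}
applies to it. Baire's theorem gives a single point $y$ such that, for every $n$, some
$A_n\in\mathcal A$ satisfies \eqref{key}. Write $F_i=F_{k_i}(y)$. The linear spaces
\[
 \{A:\ Ak_i\in\spn F_i,\ i=1,\dots,n\}
\]
decrease with $n$, so they are constant from some $n_0$ on. For $n\geq n_0$, it follows
that $A_nk_i\in L\cap\spn F_i=F_i$ for \emph{all} $i$. Set
\[
 A=\sum_{n\geq n_0}2^{-n}A_n/\|A_n\|.
\]
Then $AK\subseteq L$ and $Ak_i\in F_i$ for all $i$. Also $Ae\notin F_i$, because
$A_ne\notin F_i$ when $n\geq i$. Thus \eqref{bdry} holds for all $i$, and $A^{-1}L=K$ by
Remark \ref{R1}.
\end{proof}

We now specialize Theorem \ref{T2}. Say that $K$ \emph{can be transformed into} $L$ if
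some map on a nonempty open set preserves efficiency.

\begin{itemize}
\item \textbf{Pareto cone.} The cone $K$ can be transformed into $\R^q_+$ if and only if
it is polyhedral with at most $q$ facets. So the classical reduction \cite{SNT} uses the
least possible number of objectives. This simplest case belongs to the theory of order
dimension \cite{DM}.

\item \textbf{Semidefinite cone.} The cone $K$ can be transformed into the cone
$\mathbb S^n_+$ of positive semidefinite matrices if and only if
$K=\{y:\sum_iy_iA_i\succeq0\}$ for symmetric $n\times n$ matrices $A_i$. For instance,
$\{y\in\R^3:(y_1^4+y_2^4)^{1/4}\leq y_3\}$ has no such description \cite{HV}. Hence no
nonlinear map turns its order into a semidefinite order of any size, although the cone
has a semidefinite description with auxiliary variables.

\item \textbf{Second-order cones.} The cone $K$ can be transformed into a product of $m$
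second-order cones if and only if it is defined by $m$ constraints
$\|B_iy\|\leq\langle c_i,y\rangle$. Its boundary then lies in finitely many quadrics and
hyperplanes. This excludes $\mathbb S^n_+$ for $n\geq3$, whose boundary is Zariski dense
in an irreducible hypersurface of degree $n$.

\item \textbf{Semialgebraic cones.} A cone which is not semialgebraic, such as the
exponential cone, cannot be transformed into any semialgebraic cone.
\end{itemize}

The theorem also applies to scalarizations which depend linearly on their parameter.

\begin{corollary}
Let $Y\subseteq\R^p$ be open and nonempty, let $g_1,\dots,g_q:Y\to\R$ be arbitrary, and
let $\Lambda\subseteq\R^q$ be definable. Put $g(y,\lambda)=\sum_i\lambda_ig_i(y)$ and
assume that, on $Y$,
\[
 y\leqq y'\iff g(y,\lambda)\leq g(y',\lambda)\ \text{ for all }\lambda\in\Lambda .
\]
Then this equivalence holds on $\R^p$, with the same $\Lambda$, for suitable linear
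functions in place of $g_1,\dots,g_q$.
\end{corollary}
\begin{proof}
Let $\phi$ be the orthogonal projection of $(g_1,\dots,g_q)$ onto $\spn\Lambda$. Apply
Theorem \ref{T2} in this space, with
$L=\{w\in\spn\Lambda:\langle\lambda,w\rangle\geq0,\ \forall\lambda\in\Lambda\}$.
\end{proof}

In contrast to the result of \cite{FFT}, the obstruction given by Theorem \ref{T2} need
not be visible on any finite set. So it matters that one transformation serves all
problems with outcomes in $Y$.

\begin{example}
Let $K=\R^3_+$ and $L=\{w\in\R^3_+:w_1^2+w_2^2\leq w_3^2\}$. On a given finite set, the
map $y\mapsto(\epsilon y_1,\epsilon y_2,y_3+\epsilon y_1+\epsilon y_2)$ is an order
embedding for small $\epsilon>0$. However, $L$ is a nonpolyhedral cone in $\R^3$, so
there is no linear reduction. By Theorem \ref{T2}, no nonempty open set admits an order
embedding.
\end{example}

\section{Efficiency without linearization}\label{S5}

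In this section, we show that Theorem \ref{T2} fails for general $L$. The first lemma
enlarges a cone so that its faces of dimension at least two are governed by a given
matrix inequality.

\begin{lemma}\label{L6}
Let $L_0$ be a closed convex cone in a Euclidean space, and let $B$ be a linear map into
symmetric matrices with $B\succeq0$ on $L_0$. Assume that a diagonal entry $\alpha$ of $B$
is positive on $L_0\setminus\{0\}$. Then there is a closed convex cone $L\supseteq L_0$,
with $B\succeq0$ on $L$ and $\alpha>0$ on $L\setminus\{0\}$, such that:
\begin{enumerate}[(a)]
\item Each $\xi\in L$ equals $\zeta_1-\zeta_2$, where $\zeta_i\in L_0$ and
$\ker B(\xi)\subseteq\ker B(\zeta_i)$.
\item If $\xi$ is a sum of two linearly independent elements of $L$, and $\eta\in L$
satisfies $\ker B(\xi)\subseteq\ker B(\eta)$, then $\xi-\epsilon\eta\in L$ for small
$\epsilon>0$.
\end{enumerate}
\end{lemma}
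\begin{proof}
Choose $R$ with $\|\xi\|\leq R\alpha(\xi)$ on $L_0$. Let $L$ consist of all $\xi$ for
which there is a pair $(\zeta,Z)$ with
\begin{equation}\label{thick}
 \zeta\in L_0,\quad\xi+\zeta\in L_0,\quad
 \begin{bmatrix}B(\xi)&B(\zeta)\\B(\zeta)&Z\end{bmatrix}\succeq0,\quad
 \tr Z+\|\xi\|\leq R\alpha(\xi).
\end{equation}
This is a convex cone containing $L_0$, on which $B$ and $\alpha$ have the stated signs.
A bound on $\xi$ bounds successively $Z$, $B(\zeta)$, $\alpha(\zeta)$ and $\zeta$. So $L$
is closed. The matrix inequality implies $\ker B(\xi)\subseteq\ker B(\zeta)$, which
proves (a).

In (b), the strict triangle inequality gives a pair $(\zeta,Z)$ for $\xi$ such that the
last inequality in \eqref{thick} is strict. Let $(\zeta',Z')$ be a pair for $\eta$. Put
$\xi_\epsilon=\xi-\epsilon\eta$ and $\zeta_\epsilon=\zeta+\epsilon(\eta+\zeta')$. Both
$\zeta_\epsilon$ and $\xi_\epsilon+\zeta_\epsilon$ lie in $L_0$. The matrices $B(\eta)$,
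$B(\zeta)$ and $B(\zeta')$ vanish on $\ker B(\xi)$. On the orthogonal complement of this
kernel, $B(\xi_\epsilon)$ is positive definite for small $\epsilon$. Hence, with $\dagger$
denoting the pseudoinverse,
\[
 Z_\epsilon=B(\zeta_\epsilon)B(\xi_\epsilon)^\dagger B(\zeta_\epsilon)
\]
is continuous at $\epsilon=0$. By the Schur complement criterion, $Z_0\preceq Z$, and
$(\zeta_\epsilon,Z_\epsilon)$ satisfies \eqref{thick} for $\xi_\epsilon$ when $\epsilon$
is small.
\end{proof}

\begin{theorem}\label{T3}
There are a polyhedral cone $K\subseteq\R^3$, a closed convex pointed cone
$L\subseteq\R^{84}$ and a continuous map $\phi:\Int(\mathbb B)\to\R^{84}$ which preserves
efficiency, while no linear reduction of $K$ to $L$ exists. Consequently, no map on a
nonempty open set preserves proper efficiency for these cones.
\end{theorem}

The facets of $K$ will be of two kinds. Those of the first kind force a linear reduction
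to behave like a derivative of $\phi$ at a single point. Those of the second kind are
encoded by singular functions, of which at most three are active at any point.

\begin{proof}
The last sentence of the theorem follows from the first and Theorem \ref{T1}.

\emph{Step 1: The cone $K$ and the map $\phi$.}
Take $36$ rational points $(\tau_i,\tau_i^2)$ such that no three diagonals of their convex
hull meet at an interior point. A generic choice has this property. Put
\[
 \nu_i(y)=y_1+\tau_iy_2+\tau_i^2y_3,\qquad K=\{y:\nu_i(y)\geq0,\ i=1,\dots,36\}.
\]
The cone $K$ has $36$ facets, and any three of the forms $\nu_i$ are linearly
independent. Let $I=\{1,\dots,22\}$, $J=\{23,\dots,36\}$ and $\nu=\sum_{i\in I}\nu_i$.

There is a Cantor set of real numbers which are algebraically independent over
$\mathbb Q$ \cite{My}. Choose disjoint Cantor subsets $E_j$ of it, $j\in J$, and
nonatomic probability measures $m_j$ on $E_j$. Enumerate $\mathbb Q=\{r_1,r_2,\dots\}$ and
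define
\[
 \delta_j=\sum_n2^{-n}\mathbf 1_{E_j+r_n},\qquad
 s_j(t)=\sum_n2^{-n}m_j\big((-\infty,t-r_n]\big),\qquad
 g_j(t)=\int_{-\infty}^t\delta_j\,ds_j .
\]
The functions $\delta_j$ are upper semi-continuous. The functions $s_j$ and $g_j$ are
continuous and strictly increasing. Any four of the forms $\nu_j$ satisfy a nontrivial
rational linear relation. By the choice of the sets $E_j$, therefore,
\begin{equation}\label{three}
 \text{for each $x\in\R^3$, at most three indices $j\in J$ have }\delta_j(\nu_j(x))>0.
\end{equation}

Put $a(y)=\nu(y)+\sum_{j\in J}s_j(\nu_j(y))$. Let $\mathcal P$ be the space of polynomials
on $\R^3$ of degree at most four. The space $V=\mathcal P\times\mathcal P\times\R^J$ has
dimension $84$. Define $\phi(y)\in V^*$ by
\[
 \phi(y)(\sigma,\pi,\beta)=\sigma(y)+a(y)\pi(y)+\sum_{j\in J}\beta_jg_j(\nu_j(y)).
\]

\emph{Step 2: The cone $L$.}
A \emph{generator} is a functional of the form
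\[
 \Xi_{y,k,w}(\sigma,\pi,\beta)
 =\pi(y)+\partial_k\sigma(y)+a(y)\partial_k\pi(y)+\sum_{j\in J}w_j\beta_j,
\]
where $y\in\mathbb B$, $\nu_i(k)\geq0$ for $i\in I$, $\nu(k)\leq1$, and
$0\leq w_j\leq\delta_j(\nu_j(y))$ for $j\in J$. By upper semi-continuity, the generators
form a compact set. On it, $\alpha(\xi):=\xi(0,1,0)$ equals one. So their convex conic
hull $L_0$ is closed.

Fix $M$ larger than $2a(y)^2$ and $2|a(y)|\,\|\nu_i\|$ for all $y\in\mathbb B$ and all $i$.
For $i\in I$ and $\xi\in V^*$, define a quadratic form in a univariate polynomial $\rho$ by
\[
 B_i(\xi)[\rho]=\xi\Big(M\int_0^{\nu_i(\cdot)}\rho'(u)^2\,du,\ \rho(\nu_i(\cdot))^2,\ 0\Big).
\]
Here $\deg\rho\leq2$ for $i=1,2,3$, and $\deg\rho\leq1$ for the other $19$ indices. For
$j\in J$, put $B_j(\xi)=\xi(0,0,e^j)$, where $e^j$ is the $j$-th unit vector. In monomial
bases, these are the blocks of a block diagonal matrix $B(\xi)$. There are $3$ blocks of
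size three, $19$ of size two and $14$ of size one. Note that $B_i(\xi)[1]=\alpha(\xi)$
for $i\in I$.

On a generator, $B_j=w_j\geq0$. For $i\in I$, with $\rho$ and $\rho'$ evaluated at
$\nu_i(y)$, the bounds $0\leq\nu_i(k)\leq1$ give
\begin{equation}\label{gen}
 B_i(\Xi_{y,k,w})[\rho]=\rho^2+\nu_i(k)\big(M\rho'^2+2a(y)\rho\rho'\big)
 \geq\tfrac12\rho^2+\nu_i(k)\big(M-2a(y)^2\big)\rho'^2 .
\end{equation}
Thus $B\succeq0$ on $L_0$. Let $L$ be the cone from Lemma \ref{L6}. It is pointed, since
$\alpha>0$ on $L\setminus\{0\}$. By part (a) of that lemma,
\begin{equation}\label{comb}
 \text{each $\xi\in L$ is a linear combination of generators $\Xi$ with }
 \ker B(\xi)\subseteq\ker B(\Xi).
\end{equation}

\emph{Step 3: $\phi$ is an order embedding.}
Let $k\in K$ with $\nu(k)=1$, and let $y_t=y+tk$ run through a segment in $\mathbb B$. The
product rule for continuous functions of bounded variation gives
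\[
 d\phi(y_t)=\Xi_{y_t,k,0}\,dt+\sum_{j\in J}\Xi_{y_t,0,\delta_j(\nu_j(y_t))e^j}\;
 d\big[s_j(\nu_j(y_t))\big].
\]
All the scalar measures here are nonnegative. So $y\leqq y'$ implies
$\phi(y')-\phi(y)\in L_0\subseteq L$.

Conversely, let $\xi=\phi(y')-\phi(y)\in L$, and put $d_i=\nu_i(y'-y)$. For $j\in J$, the
inequality $B_j(\xi)\geq0$ gives $d_j\geq0$, as $g_j$ is strictly increasing. For
$i\in I$, the choice $\rho(u)=u-\nu_i(y)$ gives
$0\leq B_i(\xi)[\rho]=d_i(M+a(y')d_i)$. The second factor is positive, so $d_i\geq0$.
Hence $y\leqq y'$.

\emph{Step 4: A linear reduction must detect all facets.}
Suppose that $A$ is a linear reduction. Say that the block $B_i$ \emph{detects} a facet
$\Phi$ of $K$ if some vector $\rho$ lies in $\ker B_i(Ak)$ for all $k\in\Phi$, but not in
$\ker B_i(Ae)$.

Let $k$ be in the relative interior of $\Phi$. As $A$ is injective, $Ak$ is a sum of two
independent elements of $L$. Also, $Ak-\epsilon Ae\notin L$ for $\epsilon>0$. By Lemma
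\ref{L6}(b), $\ker B(Ak)\not\subseteq\ker B(Ae)$. Each $k'\in\Phi$ is dominated by a
multiple of $k$, so $\ker B(Ak)\subseteq\ker B(Ak')$. Therefore every facet is detected by
some block.

If one block detects different facets through $\rho$ and $\tilde\rho$, then the linear
form $k\mapsto\rho^TB_i(Ak)\tilde\rho$ vanishes on both facets, and hence identically. So
these vectors are orthogonal and non-null for $B_i(Ae)$. It follows that a block of size
$r$ detects at most $r$ facets.

If a block of size two detects the facets with normals $\nu_l$ and $\nu_{l'}$, then
$B_i(Ak)$ is diagonal in the basis $\rho,\tilde\rho$, with entries proportional to
$\nu_l(k)$ and $\nu_{l'}(k)$. Hence $\alpha\circ A\in\spn\{\nu_l,\nu_{l'}\}$. But
$\alpha\circ A\in\Int(K^*)$, and by the choice of the polygon it lies in at most two such
planes. So the blocks of size two which detect two facets account for at most four facets
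in total.

At least $36-9-14-4=9$ facets remain. We obtain nine different blocks of size two which
detect nine different facets $\Phi_1,\dots,\Phi_9$.

\emph{Step 5: Localization at one point.}
Let $B_{i_l}$ detect $\Phi_l$ through $\rho_l$, and put $h_l=\rho_l\circ\nu_{i_l}$. The
affine function $h_l$ is nonconstant, because $\alpha(Ak)>0$ on $K\setminus\{0\}$. For
$k\in\Phi_l$, relations \eqref{gen} and \eqref{comb} show that $Ak$ is a combination of
generators $\Xi_{y,k',w}$ with $h_l(y)=0$ and $\partial_{k'}h_l=0$. These annihilate all
elements of $V$ of the form $(h_l\sigma,h_l\pi,0)$. Since two facets span $\R^3$, the
range of $A$ annihilates
\begin{equation}\label{ideal}
 (hh'\sigma,\ hh'\pi,\ 0),\qquad\deg\sigma,\ \deg\pi\leq2,
\end{equation}
whenever $h=h_l$ and $h'=h_{l'}$ with $l\neq l'$.

Divide the nine functions into three triples. Each triple spans the space $H(x^m)$ of
affine functions vanishing at some point $x^m$, $m=1,2,3$. By bilinearity, \eqref{ideal}
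is annihilated when $h$ and $h'$ lie in the spans of two different triples. If $x^2=x^3$,
call this point $x$. Otherwise $H(x^2)+H(x^3)$ contains all affine functions, and we put
$x=x^1$. In both cases, \eqref{ideal} is annihilated for all $h,h'\in H(x)$.

For $i=1,2,3$, take $\rho(u)=(u-\nu_i(x))^2$ and $h=\nu_i-\nu_i(x)$. Elements of $L$
annihilate $(1,0,0)$, so
\[
 B_i(Ae)[\rho]=(Ae)\big(\tfrac43Mh^3,\ h^4,\ 0\big)=0.
\]
By \eqref{gen} and \eqref{comb}, $Ae$ is a combination of generators with
$\nu_i(y)=\nu_i(x)$ for $i=1,2,3$, that is, with $y=x$. By \eqref{three}, $B_j(Ae)\neq0$
for at most three $j\in J$. So the blocks of size one detect at most three facets.
Altogether at most $9+3+4+19=35$ facets are detected, whereas $K$ has $36$. This
contradiction completes the proof.
\end{proof}

\begin{remark}
No such example is continuously differentiable. If an order embedding $\phi$ is of class
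$C^1$ and $v\notin K$, then the closed set $\{y:\nabla\phi(y)v\in L\}$ has empty interior.
By Baire's theorem, some $y$ avoids these sets for a countable dense family of vectors
$v\notin K$. By Remark \ref{R1}, $\nabla\phi(y)$ is a linear reduction.
\end{remark}

\section{Conclusion}\label{S6}

For transformations which serve all problems with outcomes in an open set, we determined
when proper efficiency can be carried from one ordering cone to another. This is possible
exactly when the first cone is a linear section of the second. The same criterion holds
for efficiency if the target cone is definable, and it fails for some other cones. We do
not know whether a locally Lipschitz order embedding into an arbitrary cone always yields
a linear reduction.

\end{document}
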